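\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ZM}{\mathcal Z}
\newcommand{\OM}{\mathcal O}
\newcommand{\MM}{\mathcal M}
\newcommand{\fH}{\mathcal H_{p,\nu}}
\newcommand{\RB}{\mathbb R}
\newcommand{\z}{\mathbf z}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
\newcommand{\s}{\mathbf s}
\newcommand{\uu}{\mathbf u}

\title{A Short Analysis of Universal Tensor Methods\\
for Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
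We revisit tensor extragradient methods for monotone variational inequalities
in which the $(p-1)$-th derivative of the operator is $\nu$-H\"older continuous.
Liu, Lui, and Luo proved that their universal method, which is not given $\nu$,
reaches an $\epsilon$-weak solution within
$\OM(\epsilon^{-2p/((p+1)(p-1+\nu))})$ tensor-oracle calls.
We give a short, self-contained proof of this theorem with explicit constants.
The proof bounds the gap by a weighted average and estimates it term by term,
so it needs no bound on the total squared step length, no power mean
inequality, and no lower bound on the sum of the weights.
The same argument covers their two methods for known $\nu$.
With one further lemma, it shows that the unmodified universal method has the
better complexity $\OM(\epsilon^{-2/(p+\nu)})$.
\end{abstract}

\section{Introduction}

Given a nonempty closed convex set $\ZM\subseteq\RB^d$ and a monotone operator
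$F:\ZM\to\RB^d$, the variational inequality (VI) problem is to
\begin{align}
\label{eq:VI}
\text{find }\z^*\in\ZM\quad\text{with}\quad
\inner{F(\z^*)}{\z-\z^*}\geq0\quad\text{for every }\z\in\ZM.
\end{align}
Convex minimization and convex-concave games are special cases; see Facchinei
and Pang~\cite{FP} for the general theory.

For a Lipschitz operator, the extragradient method~\cite{Kor,Nem} reaches an
$\epsilon$-weak solution in $\OM(\epsilon^{-1})$ iterations.
Building on the hybrid proximal extragradient framework~\cite{SS}, Monteiro and
Svaiter~\cite{MS} lowered the iteration count to $\OM(\epsilon^{-2/3})$ for a
Lipschitz Jacobian.
When $\nabla^{p-1}F$ is Lipschitz, methods of order $p$ need
$\OM(\epsilon^{-2/(p+1)})$ iterations~\cite{BL,ABJS,LJ,HZ}.
Recent accelerated schemes improve the exponent to
$2/(3p-1)$~\cite{ZCP,ZWZ}.

H\"older continuous derivatives were treated for minimization by Grapiglia and
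Nesterov~\cite{GN17,GN20}, and for problem~\eqref{eq:VI} by Liu, Lui, and
Luo~\cite{LLL}.
The latter paper analyzes two methods that use the H\"older parameter $\nu$,
called $\nu$-RTEG and $\nu$-ATEG.
Its main result~\cite[Theorem~4.2]{LLL} concerns a universal method, UTEG, that
uses neither $\nu$ nor the H\"older constant.
The bound for UTEG is weaker than the bound for known $\nu$, and the authors ask
whether an adaptive method can close the gap.
Doikov and Nesterov~\cite{DN} later proposed a different universal method, with
a doubly regularized subproblem, and report that it matches the known rates on
H\"older classes.

The only proof of the UTEG theorem that we know is the original one.
It follows the Lipschitz analyses of Bullins and Lai~\cite{BL}, Adil et
al.~\cite{ABJS}, and Huang and Zhang~\cite{HZ}.
These arguments use a telescoped inequality twice: once to bound the gap in terms
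of the sum of the averaging weights, and once to bound the sum of the squared
step lengths.
The power mean inequality then converts the second bound into a lower bound on
the sum of the weights.
We keep the telescoped inequality in one piece and divide its constant term
equally among the iterations.
Long steps then contribute negatively to the gap, and short steps contribute
little.
This gives the following results.
\begin{itemize}
\item We prove the UTEG theorem for the same algorithm and under the same
assumptions (Theorem~\ref{thm:main}).
Apart from Taylor's formula, the proof uses a single lemma
(Lemma~\ref{lem:gap}), which also yields both theorems for known $\nu$.
\item As a separate addition, we show that UTEG itself has complexity
$\OM(\epsilon^{-2/(p+\nu)})$ from any fixed initial regularization
(Theorem~\ref{thm:sharp}).
The gap observed in~\cite{LLL} can therefore be closed without changing the
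method.
\end{itemize}
Table~\ref{tab:rates} lists the bounds.

\begin{table}[t]
\caption{Tensor-oracle calls needed for an $\epsilon$-weak solution when
$\nabla^{p-1}F$ is $\nu$-H\"older continuous with constant $\fH$.}
\label{tab:rates}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lllll@{}}
\toprule
Method & Uses & Complexity & In~\cite{LLL} & Here\\
\midrule
$\nu$-RTEG & $\nu,\fH$ & $\OM(\epsilon^{-2/(p+\nu)})$
 & Theorem 3.1 & Theorem~\ref{thm:known}\\
$\nu$-ATEG & $\nu$ & $\OM(\epsilon^{-2/(p+\nu)})$
 & Theorem 3.2 & Theorem~\ref{thm:known}\\
UTEG & neither & $\OM(\epsilon^{-2p/((p+1)(p-1+\nu))})$
 & Theorem 4.2 & Theorem~\ref{thm:main}\\
UTEG & neither & $\OM(\epsilon^{-2/(p+\nu)})$
 & not proved & Theorem~\ref{thm:sharp}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization}
Section~\ref{sec:prelim} describes the methods and proves the gap lemma.
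Section~\ref{sec:known} treats known $\nu$, and Section~\ref{sec:universal}
proves the main theorem using only Section~\ref{sec:prelim}.
Section~\ref{sec:sharp} gives the improved rate.
Section~\ref{sec:discussion} compares the argument with earlier proofs.

\section{Preliminaries}
\label{sec:prelim}

Norms are Euclidean or induced by the Euclidean norm, and $\Pi$ is the
projection onto $\ZM$.

\begin{definition}[$\epsilon$-weak solution]
The weak and strong gaps of $\z\in\ZM$ are
\[
m(\z)=\max_{\uu\in\ZM}\inner{F(\uu)}{\z-\uu},\qquad
g(\z)=\max_{\uu\in\ZM}\inner{F(\z)}{\z-\uu}.
\]
An $\epsilon$-weak solution is a point of $\ZM$ with weak gap at most $\epsilon$.
\end{definition}

All results below are stated under the assumptions of~\cite{LLL}.

\begin{assumption}
The set $\ZM$ has diameter at most $D$, where $D>0$, and
$\inner{F(\y)-F(\z)}{\y-\z}\geq0$ for all $\y,\z\in\ZM$.
\end{assumption}

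\begin{assumption}
There are an integer $p\geq2$ and numbers $\nu\in[0,1]$ and $\fH>0$ such that
$\|\nabla^{p-1}F(\y)-\nabla^{p-1}F(\z)\|\leq\fH\|\y-\z\|^\nu$ for all
$\y,\z\in\ZM$.
\end{assumption}

Monotonicity gives $m\leq g$. Put
\[
q=p-1+\nu,\qquad
L=\fH\int_0^1\frac{(1-t)^{p-2}\,t^\nu}{(p-2)!}\,dt,\qquad
\bar F_p(\y;\z)=\sum_{i=0}^{p-1}\frac{1}{i!}\nabla^iF(\z)[\y-\z]^i.
\]
The constant $L\leq\fH$ is written $C_{p,\nu}\fH$ in~\cite{LLL}.
By Taylor's formula,
\[
F(\y)-\bar F_p(\y;\z)=\int_0^1\frac{(1-t)^{p-2}}{(p-2)!}
\big(\nabla^{p-1}F(\z+t(\y-\z))-\nabla^{p-1}F(\z)\big)[\y-\z]^{p-1}\,dt,
\]
so this vector has norm at most $L\|\y-\z\|^q$.

Fix an exponent $\alpha\in\{\nu,1\}$.
A \emph{trial} at $\z\in\ZM$ with parameter $H>0$ is one tensor-oracle call.
It returns any solution $\y$ of the VI on $\ZM$ with operator
$\bar F_p(\cdot\,;\z)+H\|\cdot-\z\|^{p-2+\alpha}(\cdot-\z)$.
For each trial, write
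\[
r=\|\y-\z\|,\qquad \gamma=Hr^{p-2+\alpha},\qquad \e=F(\y)-\bar F_p(\y;\z).
\]
The definition of $\y$ and the Taylor bound then read
\begin{align}
\label{eq:trial}
\inner{F(\y)}{\y-\w}\leq\inner{\e+\gamma(\z-\y)}{\y-\w}
\quad\text{for all }\w\in\ZM,
\qquad \|\e\|\leq Lr^q.
\end{align}
If $r=0$, then $g(\y)=0$, so $\y$ solves~\eqref{eq:VI} and we stop.
We assume $r>0$ from now on.
The trial is \emph{accepted} if $\|\e\|\leq\gamma r/2$, and \emph{rejected}
otherwise.

Algorithm~\ref{alg} restates Algorithms~2 and~3 of~\cite{LLL}, with $\y_k$ in
place of their $\z_{k+1/2}$.
It is $\nu$-ATEG when $\alpha=\nu$ and UTEG when $\alpha=1$.
The method $\nu$-RTEG takes $\alpha=\nu$ and holds $H=2L$ fixed.

\begin{algorithm}[t]
\caption{Tensor Extragradient Method with Line Search~\cite{LLL}}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\z_0\in\ZM$, exponent $\alpha$, number of iterations
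$K\geq1$, and $H_0>0$
\STATE $H\leftarrow H_0$
\FOR{$k=0,\ldots,K-1$}
\STATE Make trials at $\z_k$, doubling $H$ after each rejection, until one is
accepted
\STATE Let $\y_k,r_k,\gamma_k$ be the values of $\y,r,\gamma$ in the accepted
trial
\STATE $\z_{k+1}=\Pi\big(\z_k-F(\y_k)/\gamma_k\big)$ and $H\leftarrow H/2$
\ENDFOR
\STATE \textbf{Output:}
$\bar\z_K=\sum_{k<K}\gamma_k^{-1}\y_k\big/\sum_{k<K}\gamma_k^{-1}$
\end{algorithmic}
\end{algorithm}

If the $n$-th trial of Algorithm~\ref{alg} occurs in iteration $k\leq K-1$, it
follows $k$ halvings and $n-1-k$ doublings.
Its parameter is thus $H=2^{n-1-2k}H_0$, and
\begin{align}
\label{eq:count}
n\leq 2K+\log_2\frac{H}{2H_0}.
\end{align}

Every rate in this paper comes from the next lemma, which applies to all three
methods. Set
\[
\tau=\frac{2D}{\sqrt{3K}},\qquad\text{so that}\qquad D^2=\tfrac34K\tau^2.
\]

\begin{lemma}
\label{lem:gap}
Suppose that $K$ iterations are completed and that $\gamma_k\leq\phi(r_k)$ for
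all $k<K$, where $\phi:(0,\infty)\to(0,\infty)$ is nondecreasing. Then
\[
m(\bar\z_K)\leq\tfrac38\,\tau^2\phi(\tau).
\]
\end{lemma}

\begin{proof}
Fix $\uu\in\ZM$. Consider iteration $k$, drop its index, and write
$\z_+=\z_{k+1}$.
The projection satisfies
$\inner{F(\y)}{\z_+-\uu}\leq\gamma\inner{\z-\z_+}{\z_+-\uu}$.
Adding~\eqref{eq:trial} with $\w=\z_+$ and using monotonicity gives the usual
extragradient estimate
\begin{align}
\frac2\gamma\inner{F(\uu)}{\y-\uu}
&\leq2\inner{\z-\z_+}{\z_+-\uu}+2\inner{\z-\y+\e/\gamma}{\y-\z_+}\notag\\
&=\|\z-\uu\|^2-\|\z_+-\uu\|^2-r^2+\|\e/\gamma\|^2-\|\y-\z_+-\e/\gamma\|^2
\notag\\
&\leq\|\z-\uu\|^2-\|\z_+-\uu\|^2-\tfrac34r^2,
\label{eq:step}
\end{align}
where the last line uses acceptance.
Sum over $k$ and use $\|\z_0-\uu\|^2\leq\frac34K\tau^2$:
\begin{align}
\label{eq:average}
\inner{F(\uu)}{\bar\z_K-\uu}
\leq\frac38\cdot\frac{\sum_{k<K}(\tau^2-r_k^2)}{\sum_{k<K}\gamma_k^{-1}}.
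\end{align}
The last fraction is the average of the numbers $\gamma_k(\tau^2-r_k^2)$ with
weights $\gamma_k^{-1}$.
Each of these numbers is at most $\tau^2\phi(\tau)$: it is negative if
$r_k>\tau$, and otherwise $\gamma_k\leq\phi(\tau)$.
\end{proof}

\section{The Methods with Known \texorpdfstring{$\nu$}{nu}}
\label{sec:known}

When $\alpha=\nu$, the Taylor bound alone controls the parameter $H$.
We recover Theorems~3.1 and~3.2 of~\cite{LLL}.

\begin{theorem}
\label{thm:known}
The outputs of $\nu$-RTEG, and of $\nu$-ATEG with $H_0\leq2L$, satisfy
\[
m(\bar\z_K)\leq\tfrac32L\tau^{p+\nu}
=\OM\big(\fH D^{p+\nu}K^{-(p+\nu)/2}\big).
\]
The first method makes $K$ trials, and the second at most $2K+\log_2(2L/H_0)$.
The output is an $\epsilon$-weak solution once
$K\geq\frac43D^2(3L/(2\epsilon))^{2/(p+\nu)}$.
\end{theorem}

\begin{proof}
Here $\gamma r=Hr^q$, so every trial with $H\geq2L$ is accepted.
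Hence $H$ never exceeds $4L$.
Apply Lemma~\ref{lem:gap} with $\phi(r)=4Lr^{q-1}$, and
use~\eqref{eq:count} for $\nu$-ATEG.
\end{proof}

\section{The Universal Method}
\label{sec:universal}

From now on $\alpha=1$, so that $\gamma r=Hr^p$. For $\epsilon>0$, let
\[
\MM=2L\left(\frac{3DL}{\epsilon}\right)^{(1-\nu)/q}.
\]
This is the constant $\MM_{p,\nu}(\epsilon)$ of~\cite{LLL}, and every initial
value admitted there satisfies $H_0\leq\MM$.
The following is~\cite[Theorem~4.2]{LLL} with explicit constants.

\begin{theorem}
\label{thm:main}
Run UTEG with $0<H_0\leq\MM$ and any $K\geq1$.
Within $2K+\log_2(\MM/H_0)$ tensor-oracle calls, either some trial point
satisfies $m(\y)\leq g(\y)<\epsilon$, or the method completes its $K$ iterations
and
\begin{align}
\label{eq:main}
m(\bar\z_K)\leq\Big(\frac43\Big)^{(p-1)/2}\frac{\MM D^{p+1}}{K^{(p+1)/2}}
=\OM\left(\frac{\fH^{p/q}\,D^{p+1+(1-\nu)/q}}
{\epsilon^{(1-\nu)/q}\,K^{(p+1)/2}}\right).
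\end{align}
In particular, \eqref{eq:main} holds whenever all trial points have
$g(\y)\geq\epsilon$.
For fixed $H_0$ and a suitable $K$, a trial point or the output is an
$\epsilon$-weak solution after
\begin{align}
\label{eq:complexity}
\OM\left(\fH^{\frac{2p}{(p+1)q}}\,D^{2+\frac{2(1-\nu)}{(p+1)q}}\,
\epsilon^{-\frac{2p}{(p+1)q}}\right)
\end{align}
tensor-oracle calls.
\end{theorem}

\begin{proof}
End the run at the first trial with $g(\y)<\epsilon$, if there is one.
Any other trial that is rejected has $Hr^p<2\|\e\|\leq2Lr^q$, so
by~\eqref{eq:trial},
\begin{align}
\label{eq:reject}
\epsilon\leq g(\y)\leq D(\|\e\|+Hr^p)\leq3DLr^q,
\qquad\text{and hence}\qquad H<2Lr^{\nu-1}\leq\MM.
\end{align}
Since $H$ grows only by doubling after a rejection, every trial has $H\leq2\MM$.
By~\eqref{eq:count}, the run ends within the stated number of calls.
If it completes $K$ iterations, Lemma~\ref{lem:gap} with
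$\phi(r)=2\MM r^{p-1}$ gives $m(\bar\z_K)\leq\frac34\MM\tau^{p+1}$, which
is~\eqref{eq:main}.

This bound is at most $\epsilon$ for
$K=\lceil\frac43D^2(3\MM/(4\epsilon))^{2/(p+1)}\rceil$.
Substituting $\MM/\epsilon=2(3D)^{(1-\nu)/q}(L/\epsilon)^{p/q}$
gives~\eqref{eq:complexity}.
As in~\cite{LLL}, the term $\log_2(\MM/H_0)$ is absorbed because it is of lower
order as $\epsilon\to0$.
\end{proof}

\section{An Improved Rate for the Universal Method}
\label{sec:sharp}

The proof of the main theorem is complete, and this section goes beyond it.
Since $\gamma=(Hr^{1-\nu})\,r^{q-1}$, a trial of UTEG is also a trial with
exponent $\alpha=\nu$ and parameter $Hr^{1-\nu}$.
The line search keeps this quantity bounded, although it never computes it.

\begin{lemma}
\label{lem:invariant}
From the first rejection on, every trial of UTEG satisfies $Hr^{1-\nu}\leq8L$.
\end{lemma}

\begin{proof}
Every rejected trial has $Hr^p<2Lr^q$, that is, $Hr^{1-\nu}<2L$.
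This starts an induction over the trials.
Consider a later trial, and mark the data of the trial just before it by primes.

Suppose first that $r\leq2r'$, so that $r^{1-\nu}\leq2(r')^{1-\nu}$.
After a rejection, $H=2H'$ and $Hr^{1-\nu}\leq4H'(r')^{1-\nu}<8L$.
After an acceptance, $H=H'/2$ and $Hr^{1-\nu}\leq H'(r')^{1-\nu}\leq8L$.

Suppose now that $r>2r'$. We have $\|\y'-\z\|\leq r'<r/2$.
After a rejection, this holds because $\z=\z'$.
After an acceptance, $\z=\Pi(\z'-F(\y')/\gamma')$, while~\eqref{eq:trial} says
that $\y'=\Pi(\z'-(F(\y')-\e')/\gamma')$; as $\Pi$ is nonexpansive,
$\|\y'-\z\|\leq\|\e'\|/\gamma'\leq r'/2$.
Thus $\s=\y-\y'$ is nonzero, and
\[
2\inner{\y-\z}{\s}=r^2+\|\s\|^2-\|\y'-\z\|^2
\geq\tfrac34r^2+\|\s\|^2\geq\tfrac32r\|\s\|.
\]
Add~\eqref{eq:trial} for the current trial with $\w=\y'$ and for the previous
trial with $\w=\y$.
The left side is $\inner{F(\y)-F(\y')}{\s}\geq0$, so
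\[
\gamma\inner{\y-\z}{\s}\leq\big(\|\e\|+\|\e'\|+H'(r')^p\big)\|\s\|.
\]
Here $\|\e\|+\|\e'\|\leq2Lr^q$ and $H'(r')^p\leq2H(r/2)^p\leq\frac12Hr^p$.
The two displays therefore give $\frac34Hr^p\leq2Lr^q+\frac12Hr^p$, which is the
claim.
\end{proof}

\begin{theorem}
\label{thm:sharp}
Run UTEG with any $H_0>0$. Whenever it completes $K$ iterations,
\begin{align}
\label{eq:sharp}
m(\bar\z_K)\leq\max\big\{3L\tau^{p+\nu},\ \tfrac38H_0\tau^{p+1}\big\}.
\end{align}
For the choice
\[
K=\left\lceil\frac43D^2\max\left\{
\Big(\frac{3L}{\epsilon}\Big)^{2/(p+\nu)},
\Big(\frac{3H_0}{8\epsilon}\Big)^{2/(p+1)}\right\}\right\rceil,
\]
a trial point or the output is an $\epsilon$-weak solution within
$2K+\max\{0,\log_2(\MM/H_0)\}$ tensor-oracle calls.
For fixed $H_0$, $L$, and $D$, this number is $\OM(\epsilon^{-2/(p+\nu)})$.
\end{theorem}

\begin{proof}
Before the first rejection we have $H\leq H_0$, and afterwards
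Lemma~\ref{lem:invariant} applies.
Lemma~\ref{lem:gap} with $\phi(r)=\max\{8Lr^{q-1},H_0r^{p-1}\}$ then
gives~\eqref{eq:sharp}, which is at most $\epsilon$ for the stated $K$.
By~\eqref{eq:reject}, we have $H\leq2\max\{\MM,H_0\}$ up to and including the
first trial with $g(\y)<\epsilon$, or throughout if there is no such trial.
The number of calls now follows from~\eqref{eq:count}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Two ingredients of the proof of Theorem~\ref{thm:main} are inherited, and both
are proved in full above.
Inequality~\eqref{eq:step} is the standard relative-error extragradient
estimate~\cite{SS,Nem,MS}; it appears in this form in the proof
of~\cite[Theorem~3.1]{HZ}.
The bound on $g(\y)$ in~\eqref{eq:reject} and the threshold $\MM$ come
from~\cite[Lemma~4.1]{LLL}, which parallels the arguments of Grapiglia and
Nesterov~\cite{GN17,GN20}.
Table~\ref{tab:steps} shows what becomes of the other steps of the original
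proof.

\begin{table}[t]
\caption{Steps in the original proof of the universal theorem and their
counterparts here.}
\label{tab:steps}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.56\textwidth}p{0.39\textwidth}@{}}
\toprule
Proof in~\cite{LLL} & Proof of Theorem~\ref{thm:main}\\
\midrule
Residual-growth lemma for a general trial, and its use to exclude rejections
with large $H$ & One line for rejected trials, \eqref{eq:reject}\\
Upper bound on $\sum_kr_k^2$ & Not needed\\
H\"older's inequality for $\sum_kr_k^{-(p-1)}$ & Not needed\\
Lower bound on $\sum_k\gamma_k^{-1}$ & Not needed\\
Gap at most $D^2/(2\sum_k\gamma_k^{-1})$
 & Termwise bound on the average~\eqref{eq:average}\\
\bottomrule
\end{tabular}
\end{table}

The main simplification is~\eqref{eq:average}, which we have not seen used in
this setting.
After it, the proof uses only that an average does not exceed its largest term.
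Taking $\nu=1$ in Theorem~\ref{thm:known} removes the same three steps from the
Euclidean case of the short Lipschitz analyses in~\cite{ABJS,HZ}.
The argument also asks only that $\phi$ be nondecreasing, so the maximum of two
powers in Theorem~\ref{thm:sharp} costs no extra work.

The exponent in Theorem~\ref{thm:sharp} is strictly smaller than the one in
Theorem~\ref{thm:main} for every $\nu<1$, because $p(p+\nu)-(p+1)q=1-\nu$.
For $p=2$ and $\nu=0$, the complexity drops from $\OM(\epsilon^{-4/3})$ to
$\OM(\epsilon^{-1})$.
Comparing regularized steps for different parameter values is a familiar device
in the line searches of Monteiro and Svaiter~\cite{MS} and Carmon et
al.~\cite{CHJJS}.
Lemma~\ref{lem:invariant} makes such a comparison through the monotonicity of
$F$, so it permits a change of center and a nonmonotone Taylor model.
In view of~\cite{DN}, we do not claim the first universal method with the
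known-$\nu$ exponent; the point of Theorem~\ref{thm:sharp} is that UTEG already
attains it.
The exponent is also not optimal among all methods of order $p$, as the case
$\nu=1$ shows~\cite{ZCP,ZWZ}.

\section{Conclusion}

The three complexity theorems of Liu, Lui, and Luo follow from one termwise
estimate of the weak gap and a bound on the parameter of a rejected trial.
Comparing consecutive trials shows in addition that their universal method needs
only $\OM(\epsilon^{-2/(p+\nu)})$ tensor-oracle calls, the same order as their
methods that are given $\nu$.

\begin{thebibliography}{99}
\small

\bibitem{ABJS}
D.~Adil, B.~Bullins, A.~Jambulapati, and S.~Sachdeva.
Optimal methods for higher-order smooth monotone variational inequalities.
arXiv:2205.06167, 2022.

\bibitem{BL}
B.~Bullins and K.~A. Lai.
Higher-order methods for convex-concave min-max optimization and monotone
variational inequalities.
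\emph{SIAM J. Optim.}, 32(3):2208--2229, 2022.

\bibitem{CHJJS}
Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, and A.~Sidford.
Optimal and adaptive Monteiro--Svaiter acceleration.
\emph{Adv. Neural Inf. Process. Syst.}, 35:20338--20350, 2022.

\bibitem{DN}
N.~Doikov and Yu.~Nesterov.
Universal reduced-operator method and high-order global curvature bounds.
arXiv:2511.07341, 2025.

\bibitem{FP}
F.~Facchinei and J.-S. Pang.
\emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}.
Springer, 2003.

\bibitem{GN17}
G.~N. Grapiglia and Yu.~Nesterov.
Regularized Newton methods for minimizing functions with H\"older continuous
Hessians.
\emph{SIAM J. Optim.}, 27(1):478--506, 2017.

\bibitem{GN20}
G.~N. Grapiglia and Yu.~Nesterov.
Tensor methods for minimizing convex functions with H\"older continuous
higher-order derivatives.
\emph{SIAM J. Optim.}, 30(4):2750--2779, 2020.

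\bibitem{HZ}
K.~Huang and S.~Zhang.
An approximation-based regularized extra-gradient method for monotone
variational inequalities.
\emph{SIAM J. Optim.}, 35(3):1469--1497, 2025.
Numbering as in arXiv:2210.04440.

\bibitem{Kor}
G.~M. Korpelevich.
An extragradient method for finding saddle points and for other problems.
\emph{Matecon}, 12:747--756, 1976.

\bibitem{LJ}
T.~Lin and M.~I. Jordan.
Perseus: A simple and optimal high-order method for variational inequalities.
arXiv:2205.03202, 2022.

\bibitem{LLL}
C.~Liu, J.~C.~S. Lui, and L.~Luo.
Universal tensor methods for monotone variational inequalities.
arXiv:2212.07824, first posted 2022.

\bibitem{MS}
R.~D.~C. Monteiro and B.~F. Svaiter.
Iteration-complexity of a Newton proximal extragradient method for monotone
variational inequalities and inclusion problems.
\emph{SIAM J. Optim.}, 22(3):914--935, 2012.

\bibitem{Nem}
A.~Nemirovski.
Prox-method with rate of convergence $O(1/t)$ for variational inequalities with
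Lipschitz continuous monotone operators and smooth convex-concave saddle point
problems.
\emph{SIAM J. Optim.}, 15(1):229--251, 2004.

\bibitem{SS}
M.~V. Solodov and B.~F. Svaiter.
A hybrid approximate extragradient-proximal point algorithm using the
enlargement of a maximal monotone operator.
\emph{Set-Valued Anal.}, 7(4):323--345, 1999.

\bibitem{ZWZ}
H.~Zhang, W.~Wu, C.~Zhang, C.~Fang, H.~Li, and Z.~Lin.
Matching higher-order oracle complexity for smooth monotone variational
inequalities.
arXiv:2609.13462, 2026.

\bibitem{ZCP}
X.~Zhang, L.~Chen, L.~Pan, C.~Liu, J.~Yang, and J.~Zhang.
Optimal high-order methods for solving monotone variational inequalities.
arXiv:2609.23557, 2026.

\end{thebibliography}
\end{document}
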